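# The Exact Convergence Rate of Random Fourier Signature Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier signature features replace the static kernel inside the signature kernel by an average over $n$ random frequencies. Their known guarantees have the Monte Carlo order $n^{-1/2}$. We show that in the spectral sense, which governs learning, they converge at a stretched exponential rate, and we determine the exponent. Consider the untruncated signature kernel with a Gaussian static kernel, on paths from a common basepoint in dimension $d\ge3$. The smallest ridge at which all Gram matrices are approximated within a fixed factor is
$$\exp\big(-n^{\,3-2\sqrt2+o(1)}\big).$$
The upper bound holds in every dimension and uniformly over bounded sets in any $p$-variation rough path norm. Hence $(\log N)^{5.83}$ frequencies preserve the guarantees of kernel ridge regression on $N$ paths. With frequencies on a lattice, the convergence is doubly exponential. The effect is due to the shuffle product, and it disappears at every fixed truncation level.

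## 1 Introduction

The signature kernel compares two paths by lifting them to the feature space of a static kernel and taking the inner product of their iterated integrals [9, 16]. Tóth, Oberhauser and Szabó [18] made it scalable by replacing the lift with $n$ random Fourier frequencies [14]. A guarantee for learning with these Random Fourier Signature Features (RFSF) should have the following properties.

- *Spectral accuracy.* Kernel methods invert a regularized Gram matrix, so small eigenvalues matter.
- *Relative accuracy.* The diagonal of the kernel can be exponentially large in the length of the path, and the kernel is often normalized.
- *All levels.* Universality is a property of the untruncated kernel.
- *Robustness to sampling.* The bound should not deteriorate when a rough signal is sampled more finely.

**Entrywise vs spectral approximation.** The main theorem of [18] bounds the entrywise error at each level, over sequences of bounded 1-variation. The bound has order $n^{-1/2}$ up to logarithms, with a constant exponential in the level. It controls the normalized Gram matrix down to eigenvalues of size about $n^{-1/2}$. A ridge of order $1/N$ on $N$ paths would therefore call for polynomially many frequencies. How the size of a random feature model should scale with the dataset is a question raised in [18].

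**Contribution.** We answer this question for the number of frequencies, with a guarantee that has all four properties.

1. For the Gaussian kernel, $(\log(1/\lambda))^{3+2\sqrt2+o(1)}$ frequencies suffice for a spectral approximation at ridge $\lambda$. For $d\ge3$ they are necessary.
2. A quasi-polynomial number in $\log(1/\lambda)$ suffices for general sub-Gaussian spectral measures with density bounded below near the origin.
3. For the Gaussian kernel, $O((\log\log(1/\lambda))^{5d})$ lattice frequencies suffice.
4. At any fixed truncation level, $\lambda^{-c/\log\log(1/\lambda)}$ random frequencies are necessary.

The mechanism is that Fourier characters multiply, and products of iterated integrals are again iterated integrals. A high frequency at one level is therefore a linear combination of lower frequencies at higher levels. This prevents a linear combination of signatures from concentrating on the frequencies that the sample misses.

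**Related Work.** Piatti, Cass and Turner [13] use one set of frequencies for all levels and prove convergence to the untruncated kernel, without a rate. Bayer and Kellermann [4] analyse ridge regression with the exact signature kernel.

For static kernels, the spectral criterion was studied by Avron et al. [2]. They show that classical Fourier features need order $1/\lambda$ frequencies on Gaussian datasets of slowly growing radius. Exponential rates for static kernels are obtained by changing the frequencies, through quadrature [5, 6, 12] or adapted sampling [2, 11], and their exponents deteriorate like $1/d$. Our random frequencies are the classical ones, and the exponent is independent of $d$.

The proofs borrow concentration of the empirical feature operator from [3, 15]. They also use the commutation relation between insertion and deletion of letters, known from the analysis of random-to-random shuffles [7], and the classical argument that a hyponormal operator has norm equal to its spectral radius [17].

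**Outline.** Section 2 gives the prerequisites, and Section 3 states and discusses the results. The proofs are in Appendices A–D.

## 2 Prerequisites

**Notation.** We write $e_w(z)=e^{\mathrm i w\cdot z}$. The static kernel is $\int e_w(z-z')\,d\Lambda(w)$, where $\Lambda$ is a symmetric sub-Gaussian probability measure on $\mathbb R^d$. We assume that $\Lambda$ dominates a positive multiple of Lebesgue measure near the origin. The *Gaussian case* is $\Lambda=\mathcal N(0,I_d)$, and other bandwidths follow by scaling.

We write $\Lambda_q$ for the $q$-th convolution power, with $\Lambda_0=\delta_0$. In the Gaussian case, $\Lambda_\theta=\mathcal N(0,\theta I_d)$ for all real $\theta>0$. Constants $C$ may change from line to line. They depend only on $d$, $\Lambda$ and fixed exponents such as $p$ and $\gamma$ below.

**Paths.** For a Lipschitz path $x:[0,1]\to\mathbb R^d$ and maps $\psi_j$ from $\mathbb R^d$ into Hilbert spaces, put
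$$S(x;\psi_1,\dots,\psi_m)=\int_{0<t_1<\dots<t_m<1}d\psi_1(x_{t_1})\otimes\dots\otimes d\psi_m(x_{t_m}).$$
Let $X^m_{t,t'}$ be the $m$-th iterated integral of $x$ itself over $[t,t']$. For $p\ge1$, put
$$|x|_p=\sum_{1\le m\le p}\ \sup_{(t_i)}\ \sum_i\|X^m_{t_i,t_{i+1}}\|^{p/m},$$
where the supremum is over partitions. For $R,V\ge1$, our domain is
$$\mathcal P=\{x:\ x_0=0,\ \ \sup_t|x_t|\le R,\ \ |x|_p\le V\}.$$
Sequences enter by linear interpolation, and $x_0=0$ is the usual basepoint augmentation. The quantity $|x|_1$ is the length. For $2<p<3$, the quantity $|x|_p$ stays bounded in probability along linear interpolations of Brownian motion [8]. Every $\mathcal P$ contains all Lipschitz paths from $0$ of length at most $1/2$.

**Signature Kernels.** The Fourier coordinates of the lifted signature are $F^x_0=1$ and
$$F^x_m(w_1,\dots,w_m)=S(x;e_{w_1},\dots,e_{w_m}).$$
For a sequence $\sigma=(\sigma_j)_{j\ge1}$ of finite symmetric measures, put
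$$\|F\|_\sigma^2=\sum_{m\ge0}\int|F_m|^2\,d\sigma_1\cdots d\sigma_m,\qquad K_\sigma(x,x')=\langle F^x,F^{x'}\rangle_\sigma .$$
The *signature kernel* $K$ is the case $\sigma_j=\Lambda$ for all $j$, and we write $\|\cdot\|_\Lambda$ for its norm. Truncation at level $m$ amounts to setting $\sigma_j=0$ for $j>m$.

**Random Fourier Signature Features.** For each $j$, let $w_{j,1},\dots,w_{j,n}$ be i.i.d. with law $\Lambda$, and put
$$\hat\Lambda_j=\frac1{2n}\sum_{i=1}^n\big(\delta_{w_{j,i}}+\delta_{-w_{j,i}}\big).$$
The *RFSF kernel* is $\tilde K=K_{\hat\Lambda}$. We allow two schemes: the samples are *independent* across $j$, as in [18], or *shared* by all $j$, as in [13]. The features in [18] are Riemann sums of these iterated integrals along the sampling grid.

**Definition 2.1.** The kernel $\tilde K$ is an *$(\varepsilon,\lambda)$-approximation* of $K$ if, for every $N$ and all $x_1,\dots,x_N\in\mathcal P$, the Gram matrices satisfy
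$$(1-\varepsilon)(\mathbf K+\lambda NI)\preceq\tilde{\mathbf K}+\lambda NI\preceq(1+\varepsilon)(\mathbf K+\lambda NI).$$
We denote by $\lambda_n$ the infimum of all such $\lambda>0$.

## 3 Convergence of Random Fourier Signature Features

**The exact rate.** Our main result is the following.

**Theorem 3.1.** *In the Gaussian case, fix $d\ge3$, the parameters $p,R,V\ge1$, and $\varepsilon\in(0,1)$. Under either scheme and for every $\gamma>0$, with probability tending to one,*
$$\exp\big(-n^{3-2\sqrt2+\gamma}\big)\le\lambda_n\le\exp\big(-n^{3-2\sqrt2-\gamma}\big).$$

The lower bound is proved in Appendix D, and it is witnessed by a deterministic dataset. The upper bound follows from the next theorem, which holds in every dimension. For $\varepsilon,\lambda\in(0,1]$, put
$$M=2+V+\log\frac1{\varepsilon\lambda}.$$

**Theorem 3.2.** *Let $\delta\in(0,1)$ and $\gamma>0$. Suppose that one of the following holds.*

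*(a) $\Lambda$ is Gaussian and $n\ge C\big(M^{1+\sqrt2}R^d/(\varepsilon\delta)\big)^{1+\sqrt2+\gamma}$.*

*(b) $n\ge e^{C\log^2M}\big(R^d/(\varepsilon\delta)\big)^2$.*

*Then, under either scheme and with probability at least $1-\delta$,*
$$|c^*(\tilde{\mathbf K}-\mathbf K)c|\le\varepsilon\big(c^*\mathbf Kc+\lambda\|c\|_1^2\big)\tag{3.1}$$
*simultaneously for all $N$, all $x_1,\dots,x_N\in\mathcal P$ and all $c\in\mathbb C^N$. The same holds if $\tilde K$ is truncated at any level above $CM$.*

The proof is in Appendix C. Since $\|c\|_1^2\le N\|c\|_2^2$, inequality (3.1) gives an $(\varepsilon,\lambda)$-approximation. Since $(1+\sqrt2)^{-2}=3-2\sqrt2$, taking $\delta=1/\log n$ gives the upper bound in Theorem 3.1.

The exponent arises as follows. About $M$ tensor positions matter. Sampling one position causes a relative error of at most about $M^{2(r-1)}n^{-(1-1/r)}$, for any $r\in[3/2,2]$. The total is small once $n$ exceeds $M^{r(2r-1)/(r-1)}$, and the best choice is $r=1+1/\sqrt2$. The shuffle identity alone gives $r=2$ and the exponent $6$. Fractional $r$ requires the operator inequality of Lemma C.2.

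**Consequences for learning.** For targets $\mathbf f\in\mathbb R^N$, noise variance $\varsigma^2$ and ridge $\rho$, let
$$\mathcal R(\mathbf K)=\frac1N\Big(\rho\,\mathbf f^\top(\mathbf K+\rho I)^{-1}\mathbf f+\varsigma^2\operatorname{tr}\mathbf K(\mathbf K+\rho I)^{-1}\Big).$$
This is the standard bias–variance bound on the risk of fixed-design ridge regression [2].

**Corollary 3.3.** *Suppose that (3.1) holds with $\varepsilon\le1/2$.*

*(i) For every $f$ in the unit ball of the RKHS of $K$, there is $\tilde f$ of norm at most $1+\varepsilon$ in the RKHS of $\tilde K$ with $\sup_{\mathcal P}|f-\tilde f|\le\sqrt\lambda$. The same holds with the kernels exchanged.*

*(ii) For all $x,x'\in\mathcal P$, we have $|\tilde K(x,x')-K(x,x')|\le3\varepsilon\sqrt{K(x,x)K(x',x')}$.*

*(iii) If $\rho\ge N^2\lambda$, then $\mathcal R(\tilde{\mathbf K})\le\frac{1+\varepsilon}{1-\varepsilon}\big(\mathcal R(\mathbf K)+\varsigma^2/N\big)$.*

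In the Gaussian case with $R,\varepsilon,\delta$ fixed, $O((V+\log N)^{5.83})$ frequencies therefore suffice for any inverse polynomial ridge. By (ii), $O(V^{5.83})$ frequencies approximate the normalized kernel uniformly.

**Lattice frequencies.** The core of the proof is deterministic. It shows that a static error of order $1/M$, measured in a suitable norm, gives accuracy $e^{-M}$ for the signature kernel. This also applies to quadrature.

**Theorem 3.4.** *In the Gaussian case there is an explicit measure, supported on at most $C\big(R\log^5(MR/\varepsilon)\big)^d$ lattice points, whose use at every level gives a kernel satisfying (3.1).*

**Fixed truncation.** The higher levels are essential.

**Theorem 3.5.** *In the Gaussian case, fix $\varepsilon\in(0,1)$ and truncate both $K$ and $\tilde K$ at a fixed level $m_0\ge1$. Under either scheme, with probability tending to one, $\lambda_n\ge n^{-C\log\log n}$, where $C$ may depend on $m_0$.*

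**Remark 3.6.** On two-point sequences $(0,z)$, the discretized kernel of [18] reduces to the case $m_0=1$, whatever its truncation level. The fast rate therefore requires integrating along the interpolated path, and it fails for Riemann sums on a coarse grid.

**Remark 3.7.** Our results count frequencies, not tensor coordinates. Compressing the tensors is a separate linear step, studied in [1, 18], whose error must be added.

## 4 Conclusion

Random Fourier features approximate the full signature kernel far better than they approximate any fixed truncation of it. In the Gaussian case their spectral rate is $\exp(-n^{3-2\sqrt2+o(1)})$, and independent frequencies at each level give the same exponent as shared ones. We have not proved that the exponent is sharp for $d\le2$. We have also not tracked the dependence of the constants on $d$.

## References

[1] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, A. Zandieh, *Oblivious sketching of high-degree polynomial kernels*, SODA, 2020.

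[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh, *Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees*, ICML, 2017; arXiv:1804.09893.

[3] F. Bach, *On the equivalence between kernel quadrature rules and random feature expansions*, JMLR 18 (2017).

[4] C. Bayer, J. Kellermann, *Statistical guarantees for signature kernel ridge regression*, arXiv:2611.17934.

[5] A. Cloninger, Q. T. Le Gia, H. N. Mhaskar, *Spectral bounds for kernel quadrature*, arXiv:2609.00553.

[6] T. Dao, C. De Sa, C. Ré, *Gaussian quadrature for kernel features*, NeurIPS, 2017.

[7] A. B. Dieker, F. V. Saliola, *Spectral analysis of random-to-random Markov chains*, Adv. Math. 323 (2018).

[8] P. K. Friz, N. B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, 2010.

[9] F. J. Király, H. Oberhauser, *Kernels for sequentially ordered data*, JMLR 20 (2019).

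[10] T. J. Lyons, M. Caruana, T. Lévy, *Differential Equations Driven by Rough Paths*, Springer, 2007.

[11] P. Ming, H. Yu, *Spectral convergence of random feature method in multiple dimensions*, arXiv:2609.03401.

[12] M. Mutný, A. Krause, *Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features*, NeurIPS, 2018.

[13] F. Piatti, T. Cass, W. F. Turner, *Random controlled differential equations*, arXiv:2512.23670.

[14] A. Rahimi, B. Recht, *Random features for large-scale kernel machines*, NeurIPS, 2007.

[15] A. Rudi, L. Rosasco, *Generalization properties of learning with random features*, NeurIPS, 2017.

[16] C. Salvi, T. Cass, J. Foster, T. Lyons, W. Yang, *The signature kernel is the solution of a Goursat PDE*, SIAM J. Math. Data Sci. 3 (2021).

[17] J. G. Stampfli, *Hyponormal operators*, Pacific J. Math. 12 (1962).

[18] Cs. Tóth, H. Oberhauser, Z. Szabó, *Random Fourier signature features*, arXiv:2311.12214.

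## Appendix A. Concentration of measure

In Appendices A–C, $M$ denotes an integer larger than a sufficiently large constant. Put $s=\lfloor p\rfloor+1$ and
$$\|\psi\|_*=\max_{1\le l\le s}\ \sup_{|z|\le2R}\|D^l\psi(z)\|,\qquad \ell(\sigma)^2=\int(1+|w|)^{2s}d\sigma(w),\qquad L=2\ell(\Lambda).$$
For a single measure $\sigma$, the lift $z\mapsto e_\cdot(z)\in L^2(\sigma)$ has $\|\cdot\|_*\le\ell(\sigma)$. We call a sequence of measures *admissible* if
$$\ell(\sigma_j)\le L\max(1,j/M)^{1/p}\quad\text{for all }j.$$

**Lemma A.1.** *The sequence $\hat\Lambda$ is admissible with probability at least $1-CM/n$.*

*Proof.* The variable $\ell(\hat\Lambda_j)^2$ is a mean of $n$ i.i.d. variables with mean $\ell(\Lambda)^2$ and all moments finite. By the Marcinkiewicz–Zygmund inequality, its centered absolute moment of order $2p$ is at most $C/n$. So the $j$-th condition fails with probability at most $Cn^{-1}\max(1,j/M)^{-4}$. Sum over $j$. ∎

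**Lemma A.2.** *For i.i.d. Hilbert-valued variables $Y_i$ and $1\le\alpha\le2$,*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nY_i-\mathbb EY_1\Big\|\le2n^{-(1-1/\alpha)}\big(\mathbb E\|Y_1\|^\alpha\big)^{1/\alpha}.$$

*Proof.* By symmetrization and orthogonality of random signs, the left side is at most $\frac2n\mathbb E(\sum_i\|Y_i\|^2)^{1/2}$. Bound the $\ell_2$ norm by the $\ell_\alpha$ norm and apply Jensen's inequality. ∎

## Appendix B. Random Fourier Features

This appendix defines the norm in which we measure static errors. We first need a cutoff that is exponentially close to one on the domain but has only polylogarithmic width in $M$. Put $b=2R+\log^2M$ and
$$\chi(z)=\prod_{k=1}^d\chi_1(z_k),\qquad\chi_1(t)=1-\exp\Big(-\frac{8M}{\cosh(t/b)}\Big).$$
Write $\chi=\int e_\xi\,\hat\chi(\xi)\,d\xi$. The function $\hat\chi$ is real.

**Lemma B.1 (Cutoff).**

*(i) $\|e_w(1-\chi)\|_*\le e^{-3M}(1+|w|)^s$.*

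*(ii) $|\hat\chi(\xi)|\le(Cb\log M)^de^{-b|\xi|}$ for real $\xi$.*

*(iii) $\hat\chi$ extends holomorphically to $\max_k|\operatorname{Im}\xi_k|\le1/(2b)$, where $|\hat\chi(\xi)|\le(CbM)^de^{-b|\operatorname{Re}\xi|}$.*

*Proof.* For real $|t|\le b$, the function $1-\chi_1$ and its first $s$ derivatives are bounded by $CM^se^{-4M}$. This gives (i).

For $|\operatorname{Im}t|\le b$, we have $\operatorname{Re}\cosh(t/b)\ge\frac12\cosh(\operatorname{Re}t/b)$. Also $|1-e^{-z}|\le\min(2,|z|)$ when $\operatorname{Re}z\ge0$. Hence
$$|\chi_1(t)|\le\min\big(2,\,32Me^{-|\operatorname{Re}t|/b}\big).$$
Shifting the Fourier integral to $\operatorname{Im}t=\pm b$ gives (ii) and (iii). ∎

Fix a rational $r\in[3/2,2]$. Let $C_1\ge1$ be a constant depending only on $\Lambda$, to be chosen in the proof of Proposition C.4. Let $\nu$ be the measure with density
$$\nu(u)=M^{-C_1(1+|u|)}+M^{-2(r-1)}\Lambda_r(u),$$
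where $\Lambda_r(u)$ is the Gaussian density. The second term is included only in the Gaussian case. Define $\kappa_w(u)=\hat\chi(u-w)/\nu(u)$. The *defect* of a measure $\sigma$ is
$$\eta(\sigma)=\Big\|\int\kappa_w\otimes\kappa_w\,d(\sigma-\Lambda)(w)\Big\|_{L^2(\nu\otimes\nu)}.$$

**Lemma B.2 (Defect bounds).**

*(i) $\mathbb E\,\eta(\hat\Lambda_j)\le R^de^{C\log^2M}n^{-1/2}$.*

*(ii) In the Gaussian case, for $1<\alpha<r$,*
$$\mathbb E\,\eta(\hat\Lambda_j)\le CR^d(\log M)^{4d}M^{2(r-1)}n^{-(1-1/\alpha)}.$$

*(iii) In the Gaussian case, let $\mathcal L=\log(MR/\varepsilon)$, $h^{-1}=C'b\mathcal L^2$ and $\Omega=C'\mathcal L$, with $C'$ a large constant. The measure*
$$\sigma=\sum_{w\in h\mathbb Z^d,\ |w|\le\Omega}h^d\Lambda_1(w)\,\delta_w$$
*has at most $C(R\mathcal L^5)^d$ atoms. It satisfies $\ell(\sigma)\le L$ and $\eta(\sigma)\le(\varepsilon/M)^2$.*

*Proof.* We have
$$\|\kappa_w\|^2_{L^2(\nu)}=\int\frac{|\hat\chi(\xi)|^2}{\nu(w+\xi)}\,d\xi,\qquad A:=\int|\hat\chi(\xi)|^2e^{b|\xi|}d\xi\le CR^d(\log M)^{4d}.$$

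(i) Since $C_1\log M\le b$, we get $\|\kappa_w\|^2\le AM^{C_1(1+|w|)}$. By sub-Gaussianity, $\int\|\kappa_w\|^4d\Lambda\le A^2e^{C\log^2M}$. Apply Lemma A.2 with $\alpha=2$.

(ii) Choose $\tau\in(0,1)$ with $\alpha(1+4\tau)<r$. If $|\xi|\le1+\tau|w|$, then $|w+\xi|^2\le(1+4\tau)|w|^2+C$, and we bound $\nu$ below by its second term. Otherwise $1+|w+\xi|\le C|\xi|$, and the first term gives $1/\nu(w+\xi)\le e^{b|\xi|}$. Together these give
$$\|\kappa_w\|^2\le CAM^{2(r-1)}\exp\Big(\frac{(1+4\tau)|w|^2}{2r}\Big).$$
The exponential has a finite moment of order $\alpha$ under $\Lambda$. Apply Lemma A.2.

(iii) By Lemma B.1(iii), the Hilbert-valued function $f(w)=\Lambda_1(w)\,\kappa_w\otimes\kappa_w$ is holomorphic for $\max_k|\operatorname{Im}w_k|\le1/(2b)$. As in (i), it satisfies
$$\|f(w)\|\le\exp\big(C\mathcal L^2-|\operatorname{Re}w|^2/4\big)$$
there. Its Fourier transform at $z$ thus has norm at most $\exp(C\mathcal L^2-|z|/(2b))$. By Poisson summation, the full lattice sum differs from $\int f$ by at most $\exp(C\mathcal L^2-\pi/(bh))$. The points with $|w|>\Omega$ contribute at most $\exp(C\mathcal L^2-\Omega^2/8)$.

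For large $C'$, the total is at most $e^{-\mathcal L^2}\le(\varepsilon/M)^2$. There are at most $(3\Omega/h)^d$ atoms. Finally, $\ell(\sigma)^2$ is part of a fine Riemann sum for $\ell(\Lambda)^2$, so $\ell(\sigma)\le L$. ∎

## Appendix C. Bounds on Signature Kernels

**Lemma C.1 (A priori bound).** *For $x\in\mathcal P$ and $\zeta\ge1$,*
$$\|S(x;\psi_1,\dots,\psi_m)\|\le\zeta^{-m}e^{CV\zeta^p}\prod_{j=1}^m\|\psi_j\|_*.$$

*Proof.* We use Lyons' extension theorem and his bound on integrals of one-forms [10, Theorems 3.7 and 4.12], in the following combined form. Let $E$ be a Banach space whose tensor powers carry the projective norm. Let $\psi:\mathbb R^d\to E$ satisfy $\|\psi\|_*\le1$, and let $x$ be a path in the ball of radius $R$ with $|x|_p\le1$. Then the $l$-th iterated integral $S_l$ of $\psi(x)$ satisfies
$$\|S_l\|\le\frac{(C|x|_p)^{l/p}}{\Gamma(1+l/p)},$$
with $C$ independent of $E$. Here the cited results are applied to the one-form $d\psi$, cut off smoothly between radii $R$ and $2R$.

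Normalize $\|\psi_j\|_*\le1$, and let $\psi=(\psi_1,\dots,\psi_m)$ take values in the $\ell_\infty$-sum of the target spaces. The quantity $|x|_p$ is continuous and superadditive in the time interval. We can therefore cut $x$ into at most $V\zeta^p+1$ pieces with $|x|_p\le\zeta^{-p}$. On each piece, $\sum_l\zeta^l\|S_l\|\le C$. By Chen's identity this sum is submultiplicative, so it is at most $e^{CV\zeta^p}$ on the whole path. The coordinate projection of $E^{\otimes m}$ to the Hilbert tensor product is a contraction, which proves the claim. ∎

**The shuffle identity.** Let $H=L^2(\Lambda)$ and $\phi(z)=e_\cdot(z)\in H$. For a path from $0$, let $S_a(t)\in H^{\otimes a}$ be the $a$-th iterated integral of $\phi(x)$ over $[0,t]$. Then
$$(\phi(x_t)-\phi(0))\otimes S_a(t)=\sum_{k=1}^{a+1}\pi_kS_{a+1}(t),\tag{C.1}$$
where $\pi_k$ moves the $k$-th tensor factor to the front. This follows by splitting $[0,t]$ at the $a$ integration times.

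For a bounded self-adjoint operator $T$ on $H$, define
$$\partial=(T\otimes I)\sum_{k=1}^m\pi_k:\ H^{\otimes m}\to H\otimes H^{\otimes(m-1)}.$$
When $\partial$ is iterated, it leaves the factors already moved to the front untouched. The next lemma says that $\partial$ is almost hyponormal: the error term has order $m$, although $\|\partial\|^2$ has order $m^2$.

**Lemma C.2.** *For $v\in H\otimes H^{\otimes m}$,*
$$\|\partial^*v\|^2\le\|(I\otimes\partial)v\|^2+(2m+1)\|T\|^2\|v\|^2.$$
*The same holds with an additional Hilbert tensor factor on which $\partial$ does not act.*

*Proof.* Let $(\epsilon_\beta)$ be an orthonormal basis of $H$ and put $f_\beta=T\epsilon_\beta$. By density we may assume that $v=\sum_\beta\epsilon_\beta\otimes v_\beta$ is a finite sum. The component $\partial_\beta$ deletes one factor by pairing it with $f_\beta$, and $\partial_\beta^*$ inserts $f_\beta$. Both are summed over all positions. On $H^{\otimes m}$,
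$$\partial_{\beta'}\partial_\beta^*=\partial_\beta^*\partial_{\beta'}+(m+1)\langle f_\beta,f_{\beta'}\rangle I+\sum_{k=1}^mP^{(k)}_{\beta\beta'},$$
where $P^{(k)}_{\beta\beta'}$ applies $u\mapsto\langle u,f_{\beta'}\rangle f_\beta$ to the $k$-th factor. Indeed, deleting the inserted factor gives the second term. If an original factor is deleted, the two insertion positions next to it give the same result, and this duplication gives the third term.

Substitute this identity into
$$\|\partial^*v\|^2=\sum_{\beta,\beta'}\langle\partial_{\beta'}\partial_\beta^*v_\beta,v_{\beta'}\rangle.$$
By the Cauchy–Schwarz inequality, the first term contributes
$$\sum_{\beta,\beta'}\langle\partial_{\beta'}v_\beta,\partial_\beta v_{\beta'}\rangle\le\sum_{\beta,\beta'}\|\partial_{\beta'}v_\beta\|^2=\|(I\otimes\partial)v\|^2.$$
Put $\hat v=(T\otimes I)v$. The second term contributes $(m+1)\|\hat v\|^2$. Each of the last $m$ terms contributes the inner product of $\hat v$ with a copy of $\hat v$ in which two factors are exchanged. This is at most $\|\hat v\|^2$. ∎

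**Lemma C.3 (Multiplier bounds).** *Take finitely many Lipschitz paths $x_i$ from $0$, and bounded measurable functions $Z_i$ on $[0,1]$ with values in a separable Hilbert space. Put*
$$\xi_a(u)=\sum_i\int_0^1e_u(x_i(t))\,S^i_a(t)\otimes Z_i(t)\,dt,\qquad I_a(\theta)=\int\|\xi_a(u)\|^2d\Lambda_\theta(u).$$
*Suppose that $I_a(0)\le1$ for all $a\ge0$.*

*(i) For integers $q\ge0$, we have $I_a(q)\le(a+q+1)^{2q}$.*

*(ii) In the Gaussian case, for fixed rational $\theta\in[1/2,1]$, we have $I_a(\theta)\le C(a+1)^{2\theta}$.*

*Proof.* Write $[\![Y]\!]$ for $\sum_i\int_0^1Y^i(t)\otimes Z_i(t)\,dt$, with functions on $\mathbb R^d$ evaluated at $x_i(t)$.

(i) Since $e_ue_v=e_{u+v}$, we have $I_a(q)^{1/2}=\|[\![\phi^{\otimes q}\otimes S_a]\!]\|$. Applying (C.1) to one factor $\phi$ gives
$$I_a(q)^{1/2}\le I_a(q-1)^{1/2}+(a+1)I_{a+1}(q-1)^{1/2}.$$
The claim follows by induction on $q$.

(ii) Fix a positive integer $k$ such that $k\theta$ is an integer. We use the comparison
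$$\Lambda_{\theta'}\le(\theta''/\theta')^{d/2}\Lambda_{\theta''}\qquad(0<\theta'\le\theta'').$$
Together with (i), it settles the case $a<k$. Assume now that $a\ge k$.

Let $T$ be multiplication by $(d\Lambda_\theta/d\Lambda)^{1/2}$. Then $\|T\|^2\le2^{d/2}$, $\|T\phi(0)\|=1$ and
$$\|[\![(T\phi)^{\otimes l}\otimes S_{a'}]\!]\|^2=I_{a'}(l\theta).$$
Put $\psi=T(\phi-\phi(0))$. By (C.1), for $0\le l\le k$,
$$A_l:=\|\partial^{\,l}\xi_{a+1}(0)\|^2=\|[\![\psi^{\otimes l}\otimes S_{a+1-l}]\!]\|^2.$$
In particular, $A_0\le1$ and $I_a(\theta)^{1/2}\le A_1^{1/2}+1$. Expanding $\psi^{\otimes k}$, and then using the comparison and (i), gives
$$A_k^{1/2}\le\sum_{l=0}^k\binom kl I_{a+1-k}(l\theta)^{1/2}\le C(a+1)^{k\theta}.$$

For $1\le l<k$, write $A_l=\langle\partial^*\partial^{\,l}\xi_{a+1}(0),\partial^{\,l-1}\xi_{a+1}(0)\rangle$. The Cauchy–Schwarz inequality and Lemma C.2 give
$$A_l^2\le A_{l-1}(A_{l+1}+c_aA_l),\qquad c_a=2^{d/2}(2a+1).$$
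Suppose that $A_1>2kc_a$. The ratios $A_l/A_{l-1}$ start at a value of at least $A_1$ and decrease by at most $c_a$ per step. Hence $A_k\ge(A_1/2)^k$. In all cases,
$$A_1\le\max\big(2kc_a,\,2A_k^{1/k}\big)\le C(a+1)^{2\theta},$$
because $2\theta\ge1$. ∎

**Proposition C.4 (Transfer).** *There is $C$ such that the following holds. Let $\varepsilon\in(0,1]$ and $M\ge CV$. Let $\sigma$ be admissible with $\sum_{j\le M}\eta(\sigma_j)\le\varepsilon/C$. Then every $F=\sum_ic_iF^{x_i}$ with $x_i\in\mathcal P$ and $\|c\|_1\le1$ satisfies*
$$\big|\|F\|_\sigma^2-\|F\|_\Lambda^2\big|\le\varepsilon\|F\|_\Lambda^2+e^{-M}.$$

*Proof.* *Tails.* For $m>M$, apply Lemma C.1 with $\zeta=e^2L(m/M)^{1/p}$. It shows that $F_m$ has norm at most $e^{-m}$ for every admissible sequence. The levels above $M$ therefore contribute at most $e^{-2M}$ to the squared norm. At this cost, we may assume that $\sigma_j=\Lambda$ for $j>M$. Then $\ell(\sigma_j)\le L$ for all $j$.

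*Hybrid norms.* For $a,j\ge0$, let $Q_{a,j}$ be the squared norm of $F$ for the sequence
$$(\underbrace{\Lambda,\dots,\Lambda}_{a},\sigma_{j+1},\sigma_{j+2},\dots).$$
Put $Q^*=\sup_{a,j}Q_{a,j}$, which is finite by Lemma C.1 with $\zeta=2L$. We have $Q_{0,0}=\|F\|_\sigma^2$. For $a\ge M$, we have $|Q_{a,j}-\|F\|_\Lambda^2|\le e^{-2M}$.

Fix $a<M$ and $j\ge1$. Let $U_i(t)$ be the full feature sequence of $x_i$ over $[t,1]$, viewed in the Hilbert space defined by $(\sigma_{j+1},\sigma_{j+2},\dots)$. For a scalar function $f$, put
$$g[f]=\sum_ic_i\int_0^1S_a^i(t)\otimes U_i(t)\,df(x_i(t)),\qquad g(w)=g[e_w].$$
Thus $g(w)$ is $F$ with the frequency in position $a+1$ fixed to $w$. Consequently,
$$Q_{a,j-1}-Q_{a+1,j}=\int\|g(w)\|^2\,d(\sigma_j-\Lambda)(w).\tag{C.2}$$
Lemma C.1 with $\zeta=2L$ also gives
$$\|g[f]\|\le e^{M/2}\|f\|_*.\tag{C.3}$$

*High frequencies.* Apply Lemma C.3, in homogeneous form, with
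$$Z_i(t)=c_i\,\tfrac d{dt}\phi(x_i(t))\otimes U_i(t).$$
Its hypothesis holds because $I_{a'}(0)\le Q_{a'+1,j}\le Q^*$ for all $a'$.

Define the $d$-tuple of Hilbert-valued functions
$$J(w)=\mathrm i\sum_ic_i\int_0^1\dot x_i(t)\,e_w(x_i(t))\,S_a^i(t)\otimes U_i(t)\,dt.$$
Then $g(w)=w\cdot J(w)$. For independent $u\sim\Lambda_\theta$ and $v\sim\Lambda$, we also have
$$I_a(\theta)=\mathbb E\|v\cdot J(u+v)\|^2,\qquad\mathbb E[v\mid u+v]=\frac{u+v}{1+\theta}.$$
The second identity holds for integer $\theta$ by exchangeability, and for all $\theta$ in the Gaussian case. Jensen's inequality gives
$$\int\|g\|^2d\Lambda_{1+\theta}\le(1+\theta)^2I_a(\theta).$$
By Lemma C.3, for integers $q\ge1$ and in the Gaussian case respectively,
$$\int\|g\|^2d\Lambda_q\le(M+q)^{2q}Q^*,\qquad\int\|g\|^2d\Lambda_r\le CM^{2(r-1)}Q^*.\tag{C.4}$$

Choose $\rho>0$ such that $\Lambda$ dominates a positive multiple of Lebesgue measure on the ball of radius $2\rho$. For $|u|\le q\rho$, restrict the first $q-1$ summands in $\Lambda_q$ to the ball of radius $\rho/q$ around $u/q$. This shows that $\Lambda_q\ge(Cq^d)^{-q}\,du$ on $|u|\le q\rho$. Taking $q=\lfloor|u|/\rho\rfloor+1$, we obtain for a suitable $C_1$
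$$\sum_{q\ge1}2^{-q}(M+q)^{-2q}\Lambda_q\ \ge\ M^{-C_1(1+|u|)}\,du\qquad\text{on }|u|\le M.$$
On $|u|>M$, (C.3) bounds the integral of $\|g\|^2$ against the right side by $e^{-2M}$. Together with (C.4), this gives
$$\int\|g\|^2d\nu\le C(Q^*+e^{-2M}).\tag{C.5}$$

*Replacing one measure.* Put
$$g^\circ(w)=g[e_w\chi]=\int\kappa_w(u)g(u)\,d\nu(u).$$
By (C.3) and Lemma B.1(i),
$$\big|\|g(w)\|^2-\|g^\circ(w)\|^2\big|\le3e^{-2M}(1+|w|)^{2s}.$$
By the Cauchy–Schwarz inequality in $L^2(\nu\otimes\nu)$,
$$\Big|\int\|g^\circ\|^2d(\sigma_j-\Lambda)\Big|\le\eta(\sigma_j)\int\|g\|^2d\nu.$$
Inserting these bounds and (C.5) into (C.2) yields
$$|Q_{a,j-1}-Q_{a+1,j}|\le C\eta(\sigma_j)Q^*+Ce^{-2M}.$$

*Conclusion.* Start from any $(a,j)$ and increase both indices until the first is at least $M$. Each defect occurs at most once. If the constant in the hypothesis is large enough, then
$$\big|Q_{a,j}-\|F\|_\Lambda^2\big|\le\tfrac\varepsilon2Q^*+CMe^{-2M}.$$
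Taking the supremum gives $Q^*\le2\|F\|_\Lambda^2+CMe^{-2M}$. Substituting this bound at $(a,j)=(0,0)$ proves the claim. ∎

**Proof of Theorem 3.2.** Replace $M$ by $\lceil CM\rceil$, so that Proposition C.4 applies and $e^{-M}\le\varepsilon\lambda$. By Lemma A.1, admissibility fails with probability at most $\delta/2$. By Markov's inequality, it remains to check that
$$M\,\mathbb E\,\eta(\hat\Lambda_1)\le\varepsilon\delta/C.$$
In case (b), this follows from Lemma B.2(i).

In case (a), choose $\alpha<r<1+1/\sqrt2$ close enough to $1+1/\sqrt2$ that $\alpha/(\alpha-1)\le1+\sqrt2+\gamma$. Lemma B.2(ii) then gives
$$M\,\mathbb E\,\eta(\hat\Lambda_1)\le CR^dM^{1+\sqrt2}n^{-(1-1/\alpha)},$$
which suffices. Truncation above level $M$ preserves both hypotheses of Proposition C.4. ∎

**Proof of Theorem 3.4.** With the same enlargement of $M$, combine Proposition C.4 with Lemma B.2(iii). ∎

**Proof of Corollary 3.3.** (i) By (3.1), every finitely supported real $c$ satisfies
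$$\Big|\sum_ic_if(x_i)\Big|\le(c^\top\mathbf Kc)^{1/2}\le(1+\varepsilon)(c^\top\tilde{\mathbf K}c)^{1/2}+\sqrt\lambda\,\|c\|_1.$$
By the Hahn–Banach theorem, a functional dominated by a sum of two seminorms splits into two functionals dominated by them separately. These define $\tilde f$ and $f-\tilde f$. The converse is proved in the same way.

(ii) Apply (3.1) to $c=(K(x,x)^{-1/2},\pm K(x',x')^{-1/2})$ and subtract. Here $\|c\|_1\le2$, because $K(x,x)\ge1$.

(iii) We have $\tilde{\mathbf K}+\rho I\succeq(1-\varepsilon)(\mathbf K+\rho I)$ and $\tilde{\mathbf K}\preceq(1+\varepsilon)\mathbf K+(\varepsilon\rho/N)I$. Use the first inequality in both terms of $\mathcal R$, and then the second in the trace. ∎

## Appendix D. Lower bounds

The test vectors are signatures of complex paths, which we approximate by linear combinations of real ones. For $y\ge1$ and an integer $D\ge1$, let $t_l=l/(4D)$ for $0\le l\le D$. Let $\omega_l$ be the Lagrange basis polynomials of these nodes, evaluated at $\mathrm iy$.

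**Lemma D.1 (Extrapolation).** *We have $\sum_l|\omega_l|\le(Cy)^D$. If every coordinate $G_m(t)(w_1,\dots,w_m)$ is entire in $t$, and $\rho\ge y+2$, then*
$$\Big\|G(\mathrm iy)-\sum_l\omega_lG(t_l)\Big\|_\sigma\le\rho\Big(\frac{y+1/4}{\rho-1/4}\Big)^D\sup_{|t|=\rho}\|G(t)\|_\sigma.$$

*Proof.* The first claim follows from $|\omega_l|\le(y+1/4)^D(4D)^D/(l!(D-l)!)$. With $\Pi(t)=\prod_l(t-t_l)$, Hermite's formula expresses the error in each coordinate as
$$\frac1{2\pi\mathrm i}\oint_{|t|=\rho}\frac{\Pi(\mathrm iy)}{\Pi(t)}\,\frac{G(t)}{t-\mathrm iy}\,dt.$$
Apply Minkowski's inequality. ∎

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $t\in\mathbb C$, let $E_t$ be the feature sequence of the segment from $0$ to $t\mathbf e_1$. We multiply feature sequences by concatenating their arguments. By Chen's identity, this corresponds to concatenating paths.

**Proof of the lower bound in Theorem 3.1.** *Parameters.* Choose $a\in(2,3+2\sqrt2)$ with $1/a<3-2\sqrt2+\gamma$. Since $(\sqrt a-\sqrt2)^2<1$, there are $a'\in(2,a)$ and $\tau>0$ such that
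$$2\sqrt{2a'}-a-2>-1+8\tau,\qquad\frac{1+2\tau}a\le3-2\sqrt2+\gamma.\tag{D.1}$$
Put
$$M=n^{1/a},\qquad y=\sqrt{\log M},\qquad q=\lceil M\rceil,\qquad D=\lceil M^{1+\tau}\rceil.$$
We show that the approximation fails at $\lambda=\exp(-M^{1+2\tau})$, and hence at every smaller ridge.

*Test vectors.* For $k\in\{2,3\}$, let $O_k(t,h)$ be the feature sequence of the square loop at $t\mathbf e_1$ with sides $h\mathbf e_1$ and $h\mathbf e_k$. Every coordinate of $O_k-1$ is divisible by $h^2$. At $h=0$ the quotient has only a second level, equal to
$$-(u_1v_k-u_kv_1)\,e^{\mathrm it(u_1+v_1)}$$
at the frequencies $(u,v)$. For a word $\mathbf k\in\{2,3\}^q$, put
$$G^{\mathbf k}(t)=E_t\prod_{l=1}^q\frac{O_{k_l}(t,h(t))-1}{h(t)^2},\qquad h(t)=\frac{1+t^2/y^2}{32q}.$$
The coordinates of $G^{\mathbf k}$ are entire, and $h(\mathrm iy)=0$. Therefore
$$\|G^{\mathbf k}(\mathrm iy)\|_{\hat\Lambda}^2=\sum_{m\ge0}P_m\prod_{l=1}^qB_{m+2l-1,k_l},\tag{D.2}$$
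where $P_m$ is the squared $\hat\Lambda$-norm of level $m$ of $E_{\mathrm iy}$, and
$$B_{j,k}=\iint(u_1v_k-u_kv_1)^2e^{-2y(u_1+v_1)}\,d\hat\Lambda_j(u)\,d\hat\Lambda_{j+1}(v).$$
With $\Lambda$ in place of both empirical measures, this integral equals
$$B=2(1+4y^2)e^{4y^2}=M^{4+o(1)}.$$
So $\|G^{\mathbf k}(\mathrm iy)\|_\Lambda^2$ has the same value $\Gamma=\|E_{\mathrm iy}\|_\Lambda^2B^q\ge1$ for every word.

*Reduction to real paths.* For real $t\in[0,1/4]$, the vector $G^{\mathbf k}(t)$ is a combination of the features of $2^q$ paths of length at most $1/2$. The coefficients have modulus at most $(32q)^{2q}$.

For $|t|=y+2$, we have $1/(8qy)\le|h(t)|\le5/(32q)$. The corresponding complex paths have length at most $y+3$. Level $m$ of such a path has squared $\sigma$-norm at most
$$\frac1{m!^2}\prod_{j\le m}Y_j,\qquad Y_j=(y+3)^2\int|w|^2e^{2(y+3)|w|}\,d\sigma_j(w).$$
For $\sigma_j=\Lambda$, we have $Y_j=M^{2+o(1)}$, and hence
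$$\sum_m\frac{2^m}{m!^2}\prod_{j\le m}Y_j\le\exp(M^{1+o(1)}).$$
The same bound holds for $\hat\Lambda$ with probability tending to one. This follows from Markov's inequality, applied to the sum in the independent scheme and to $Y_1$ in the shared scheme.

Thus, for both norms and all words,
$$\sum_m2^m\|G_m^{\mathbf k}(t)\|^2\le\exp(M^{1+o(1)})\tag{D.3}$$
on $|t|=y+2$. By Cauchy's formula, (D.3) also holds at $t=\mathrm iy$.

By Lemma D.1, the combination $\sum_l\omega_lG^{\mathbf k}(t_l)$ is within $o(1)$ of $G^{\mathbf k}(\mathrm iy)$ in both norms. All these combinations use one deterministic dataset of size $N\le(D+1)3^q$. Their coefficient vectors satisfy
$$N\|c\|_2^2\le\exp(M^{1+\tau+o(1)})=o(1/\lambda).$$
An $(\varepsilon,\lambda)$-approximation would therefore imply
$$(1-\varepsilon-o(1))\Gamma\le\|G^{\mathbf k}(\mathrm iy)\|_{\hat\Lambda}^2\le(1+\varepsilon+o(1))\Gamma\qquad\text{for all }\mathbf k.\tag{D.4}$$

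*Fluctuations.* Call $j$ *good* if
$$|B_{j,2}-B_{j,3}|\ge M^{-1+3\tau}B\qquad\text{and}\qquad B_{j,2}+B_{j,3}\le M^{2\tau}B.$$
We claim that each $j$ is good with probability at least $1-CM^{-2\tau}$. Write $u^{(i)}$ and $v^{(i')}$ for the frequencies at levels $j$ and $j+1$. Then
$$B_{j,k}=\frac1{n^2}\sum_{i,i'}\big(u^{(i)}_1v^{(i')}_k-u^{(i)}_kv^{(i')}_1\big)^2\cosh(2yu^{(i)}_1)\cosh(2yv^{(i')}_1).$$
In the shared scheme, the terms with $i=i'$ vanish. So $\mathbb EB_{j,k}\le B$ in both schemes, and Markov's inequality handles the second condition.

Since $a>a'>2$, binomial tail bounds show that the following two events hold with probability at least $1-\exp(-M^c)$, for some $c>0$:

- some index $i_0$ has $u_1^{(i_0)}\ge\sqrt{2a'}\,y$;
- at least $nM^{-2-o(1)}$ indices $i'$ have $v_1^{(i')}\ge2y$.

These events depend only on first coordinates. Take the least such $i_0$, and condition on everything except the standard normal variable $u_2^{(i_0)}$. Then $B_{j,3}$ is fixed, while $B_{j,2}$ is a quadratic polynomial in this variable. By (D.1), its leading coefficient is at least
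$$\frac{\cosh(2yu_1^{(i_0)})}{n^2}\sum_{i'\ne i_0}\big(v_1^{(i')}\big)^2\cosh(2yv_1^{(i')})\ \ge\ M^{2\sqrt{2a'}-a+2-o(1)}\ \ge\ M^{-1+8\tau}B.$$
A monic quadratic has modulus at most $\zeta$ on a real set of measure at most $4\sqrt\zeta$. The first condition therefore fails with conditional probability at most $CM^{-5\tau/2}$. This proves the claim.

By Markov's inequality, with probability tending to one, at most $q/2$ of the indices $j\le D$ are not good.

*Contradiction.* Assume (D.4). By (D.3), the terms of (D.2) with $m+2q>D$ sum to $o(1)$. Averaging (D.2) over all words therefore yields an $m\le D-2q$ with
$$P_m\prod_{l=1}^q\frac{B_{m+2l-1,2}+B_{m+2l-1,3}}2\ge\frac{(1-\varepsilon)\Gamma}{2D}.$$
For this $m$, choose each $k_l$ to maximize $B_{m+2l-1,k_l}$. At a good index, the maximum exceeds the average by a factor of at least $1+M^{-1+\tau}$. At least $q/2$ of the indices involved are good. Hence
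$$\|G^{\mathbf k}(\mathrm iy)\|_{\hat\Lambda}^2\ge e^{M^\tau/4}\,\frac{(1-\varepsilon)\Gamma}{2D},$$
which contradicts (D.4) for large $n$. ∎

**Proof of Theorem 3.5.** With probability tending to one, all frequencies at the first $m_0$ levels have norm at most $\Omega=2\sqrt{\log n}$. Put $y=2m_0\Omega$, and let $G(t)$ be $E_t$ truncated at level $m_0$. The first level of $G(\mathrm iy)$ is $w\mapsto e^{-yw\cdot\mathbf e_1}-1$. Therefore
$$\|G(\mathrm iy)\|_\Lambda\ge e^{y^2}-1,\qquad\|G(\mathrm iy)\|_{\hat\Lambda}\le\sum_{m\le m_0}(y\Omega e^{y\Omega})^m\le e^{(1/2+o(1))y^2}.$$
On $|t|=4y$, both norms are at most $e^{Cy^2}$. Apply Lemma D.1 with $D=\lceil C'y^2\rceil$ and $C'$ large. It approximates $G(\mathrm iy)$ within $1$, in both norms, by a combination of $N=D+1$ real segments. The coefficient vector satisfies
$$N\|c\|_2^2\le(D+1)(Cy)^{2D}\le n^{C\log\log n}.$$
For $\lambda\le n^{-C\log\log n}$ and large $n$, this vector violates the lower inequality in Definition 2.1. ∎
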